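# A square-root law for stochastic impulse control with random observation and execution delay: application to regime-switching sediment replenishment

Claude

*Autonomous unpublished manuscript*

Short title: A square-root law for delayed impulse control

**Abstract**

A storage that is drained at a Markov-modulated speed, inspected at Poisson times, and refilled after an exponential delay is a basic model of sediment replenishment below a dam. We study how complicated a nearly optimal policy must be, and how fast the Hamilton–Jacobi–Bellman equation can be solved, when the speed is constant in each of $n$ regimes. The accuracy $\varepsilon$ refers to the cost multiplied by the discount rate $\delta\le1$. We prove a semiconcavity estimate that is polynomial in $n$ and independent of the switching rates, the speeds, and $\delta$. It yields an $\varepsilon$-optimal policy with $O(n^6\varepsilon^{-1/2})$ thresholds per regime, up to a logarithmic factor. It also yields a scheme that computes the value function and an $\varepsilon$-optimal randomized policy. Its number of real operations is $\varepsilon^{-1/2}$ times a polynomial in $n$ and in the logarithms of the data, $1/\delta$, and $1/\varepsilon$. Among bounds of this form, the exponent $1/2$ is optimal, both for thresholds and for piecewise polynomial approximation, whenever the proportional cost $c$ and the fixed cost $d$ satisfy $c>0$ and $\delta(c+d)<1$. In that case an exactly optimal policy can need $\exp(\Omega(\sqrt n))$ thresholds. If $c=0$, one threshold per regime always suffices.

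## 1. Introduction

This paper concerns the structure and computation of optimal policies for a non-smooth storage process that can be neither watched continuously nor refilled at once. We begin with the background and then describe the results.

Impulse control with interventions restricted to Poisson times was studied by Wang [1], and execution delay by Øksendal and Sulem [2] and Bruder and Pham [3], among others. Yoshioka and Yaegashi [4] combined the two restrictions in a model of sediment replenishment, building on [5]. For one flow regime they solved the Hamilton–Jacobi–Bellman equation (HJBE) and verified a threshold policy, subject to the solvability of two algebraic equations. Their application has 43 regimes and was treated numerically.

Two questions raised in [4] motivate this paper. The first is the form of the optimal policy with many regimes, since their verification argument assumes a smooth solution with one threshold per regime. The second is whether the HJBE can be solved quickly and accurately when the discount rate is small. Later work considered jump-driven depletion [6] and a fast-sweep method for an ergodic model without delay [7], whose convergence was examined experimentally.

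If the storage level is read as time, the HJBE resembles that of a finite-horizon continuous-time Markov decision process. Miller [8] proved that such processes have optimal policies with finitely many switches. Adaptive computation is studied in [9], and exact decision problems in [10]. Fearnley et al. [11] obtain accuracy $\varepsilon$ with about $T(T/\varepsilon)^{1/k}$ steps, $k\le4$, where $T$ is the horizon times the largest rate. In our problem $T$ is a switching rate divided by a transport speed, so it is unbounded as a regime approaches the onset of sediment motion. Our equation also has a non-local coupling to the full storage, whose contraction factor tends to one as the discount rate vanishes.

Our objective is to answer both questions with bounds that depend at most logarithmically on these quantities. We treat speeds that are constant in each regime, as in the application in [4]. Up to factors polynomial in the number of regimes and in logarithms, accuracy $\varepsilon$ requires at most $\varepsilon^{-1/2}$ thresholds (**Proposition 3**) and at most $\varepsilon^{-1/2}$ real operations (**Proposition 5**). Both bounds come from a uniform semiconcavity estimate (**Proposition 2**). If $c>0$ and $\delta(c+d)<1$, no smaller exponent is possible for the thresholds, or for any method with piecewise polynomial output (**Proposition 4**).

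Several tools are borrowed. The estimate uses the eigenvalue bound of Dmitriev and Dynkin [12, 13], a classical Blaschke-product argument, and the weighted-maximum device of interior regularity theory. The examples are inspired by Telgarsky's observation [14] that repeated rectification creates exponentially many oscillations. A Markov chain offers only non-negative weights, so a different construction is needed here. The scheme uses a smoothing of the Hamiltonian as in [15], and the ellipsoid method [16] with approximate separation as in [17].

Section 2 formulates the model. Section 3 gives the structural results, Section 4 the scheme, and Section 5 the conclusions. All proofs are in the **Appendices**.

## 2. Mathematical model

### 2.1 Dynamics without interventions

Let $\alpha$ be a Markov chain on $M=\{1,\dots,n\}$ with generator $Q$ and switching rates $\nu_{ij}$, $i\ne j$. Regime $i$ has a transport speed $S_i\ge0$. It is *calm* if $S_i=0$ and *moving* otherwise. We write $S=\operatorname{diag}(S_i)$ and call $(Q,S)$ a *river*. The storage started from $x\in[0,1]$ is

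$$X_t=\Big(x-\int_0^tS_{\alpha_s}\,ds\Big)^+ .$$

The generator of $(\alpha,X)$ is $\mathcal Af=Qf-\chi_{\{x>0\}}Sf'$, where $\chi$ denotes an indicator. The size of the data is measured by

$$\kappa=2+\max\big(\{0\}\cup\{\nu_{ij}:i\ne j\}\cup\{S_i,\,1/S_i:S_i>0\}\big).$$

### 2.2 Dynamics with interventions

Observations of $(\alpha,X)$ arrive at rate $\lambda>0$. At each of them the manager may place an order. The order is executed after an independent exponential delay of rate $\mu>0$, and it resets $X$ to 1. Observation is suspended during the delay, and the state is seen at the execution.

Policies may be randomized and may use the observed history. A *stationary* policy decides deterministically from the currently observed $(i,x)$. It has at most $k$ *thresholds* in regime $i$ if $[0,1]$ splits into at most $k+1$ intervals, possibly points, on each of which the decision is constant.

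### 2.3 Performance index and value function

Let $T_k$ be the execution times, $c\ge0$, $d>0$, and $0<\delta\le1$. The cost of a policy is

$$\phi_i(x)=\mathbb E^{i,x}\Big[\int_0^\infty e^{-\delta t}\chi_{\{X_t=0\}}\,dt+\sum_ke^{-\delta T_k}\big(d+c(1-X_{T_k-})\big)\Big].$$

As in the HJBE of [4], every execution incurs the cost $d$. The value function $\Phi$ is the infimum of $\phi$. Since $\delta\Phi\in[0,1]$ is a cost per unit time, we call a policy *$\varepsilon$-optimal* if $\delta(\phi-\Phi)\le\varepsilon$ at every state. Throughout, $0<\varepsilon\le1$.

Except in Appendix B, $C$ denotes constants depending only on $\lambda,\mu,c,d$. In particular, they do not depend on $\delta$ or on the river.

### 2.4 HJBE

For $v\in\mathbb R^n$ and a convex function $g$, applied componentwise, consider

$$(\delta+\mu-\mathcal A)\Psi^v=\chi_{\{x=0\}}+\mu\big(v+d+c(1-x)\big),\tag{1}$$

$$(\delta-\mathcal A)\Phi^v+\lambda g(\Phi^v-\Psi^v)=\chi_{\{x=0\}}.\tag{2}$$

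A solution must be uniformly continuous on $(0,1]$, belong to $C[0,1]\cap C^1(0,1]$ in the moving regimes, and satisfy the equations pointwise. Put $D^v=\Phi^v-\Psi^v$ and $T(v)=\Phi^v(1)$.

The HJBE of [4] is (1)–(2) with $g(u)=u^+$ and $v=T(v)$. We then omit the superscript. The function $\Psi$, written $\hat\Phi$ in [4], is the cost when an order is pending.

## 3. Mathematical analysis

### 3.1 Optimal control

The first result is a routine verification, which needs no assumption on the form of the policy.

***Proposition 1***

*The HJBE has a unique solution, its component $\Phi$ is the value function, and it is optimal to order exactly when $D>0$. If $c=0$, each $D_i$ is non-increasing, so one threshold per regime suffices.*

### 3.2 Semiconcavity and the number of thresholds

Differentiating the HJBE produces coefficients $\nu_{ij}/S_i$, which can be arbitrarily large. Nevertheless, one side of the second derivative is controlled by $n$ alone.

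***Proposition 2***

*For every river, every $\delta\in(0,1]$, and every $i\in M$,*

$$x^2\Phi_i''\le Cn^{12}\quad\text{and}\quad x^2|\Psi_i''|\le Cn^5\tag{3}$$

*on $(0,1)$ in the sense of distributions.*

Thus a valley of $D_i$ of depth $\varepsilon$ has width at least of order $x\sqrt\varepsilon/n^6$. Shallower valleys can be ignored, which gives the next result.

***Proposition 3***

*Every river has an $\varepsilon$-optimal stationary policy with at most $Cn^6\varepsilon^{-1/2}\log(n\kappa/\varepsilon)$ thresholds in each regime.*

### 3.3 Sharpness

The condition $\delta(c+d)<1$ says that one complete refill is cheaper than permanent depletion. A polynomial piece of degree $k$ is counted as $k+1$ coefficients.

***Proposition 4***

*Fix $\lambda,\mu,\delta,c,d$ with $c>0$ and $\delta(c+d)<1$, and fix $\sigma\in(0,1/2)$. There is a constant $A$ such that, for every sufficiently small $\varepsilon$, some irreducible river with*

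$$n\le A\log^2(1/\varepsilon),\qquad\log\kappa\le A\log(1/\varepsilon)$$

*has both of the following properties.*

*(a) Every $\varepsilon$-optimal stationary policy has at least $\varepsilon^{-1/2+\sigma}$ thresholds in some regime.*

*(b) Every piecewise polynomial $P$ with $\delta\sup|P-\Phi|\le\varepsilon$ has at least $\varepsilon^{-1/2+\sigma}$ coefficients, whatever its mesh and degrees.*

On these rivers, every polynomial in $n$ and $\log\kappa$ is $\varepsilon^{-o(1)}$. The exponent in Proposition 3 is therefore optimal. Part (a) also shows that their exactly optimal stationary policies have $\exp(\Omega(\sqrt n))$ thresholds. In particular, when $\delta(c+d)<1$, one threshold per regime is optimal for all rivers if and only if $c=0$.

## 4. Application

### 4.1 Numerical scheme

The scheme consists of a sweep in $x$ for a given $v$ and an outer search for $v$. Fix $\eta\in(0,1]$ and set

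$$\zeta=\frac{\eta}{100},\qquad g(u)=\begin{cases}\eta e^{u/\eta-1}&(u\le\eta)\\ u&(u>\eta).\end{cases}\tag{4}$$

The search takes place in the box $\mathcal B=[-s-1,1/\delta]^n$, where $s=(1+\lambda/\delta)^2$. Let $U=C\delta^{-2}$ be a bound on $|D^v|$ for $v\in\mathcal B$ (Appendix C). Let $J\ge1$ be the least integer with $e^{-J}(U+1)\le\delta\zeta/(20\lambda)$.

Write $[u]$ for the point of $[-J\eta,\eta]$ nearest to $u$. For $a$ in this interval, let $\ell_a(u)=p_au+q_a$ be the tangent to $g$ at $a$ if $a<\eta-\zeta$, and let $\ell_a(u)=u$ otherwise. Then $\ell_a\le g$, $0\le p_a\le1$, and $0\le q_a\le\eta$.

For a piecewise constant $a=(a_i(x))$, let $\Phi^{a,v}$ solve the linear system

$$(\delta-\mathcal A)\Phi^{a,v}+\lambda\ell_a(\Phi^{a,v}-\Psi^v)=\chi_{\{x=0\}},\tag{5}$$

with continuous moving components. It is an affine, non-decreasing function of $v$.

**Sweep.** Compute $D^v(0)$ and $D^v(0+)$ within $\zeta/20$. Their images under $[\,\cdot\,]$ are the values of $a$ at $x_0=0$ and on the first step. Then repeat the following.

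1. Solve (1) and (5) beyond $x_k$ with $a$ frozen. Monitor $\max_i|[\Phi_i^{a,v}-\Psi_i^v]-a_i|$. Choose $x_{k+1}\le1$ so that the monitor is at most $\zeta/2$ on $(x_k,x_{k+1}]$ and, unless $x_{k+1}=1$, at least $\zeta/3$ at $x_{k+1}$.
2. Put $b=x_{k+1}$. If $\Phi_i^{a,v}(b)<v_i$ for some $i$, stop and return the following linear constraint on $v'\in\mathbb R^n$, called a *cut for regime $i$*:
$$v_i'\le\Phi_i^{a,v'}(b).\tag{6}$$
3. Otherwise, *accept* $v$ if $b=1$. If $b<1$, continue with $a=[\Phi^{a,v}(b)-\Psi^v(b)]$.

**Outer search.** Run the ellipsoid method to maximize $\sum_iv_i$ over $\mathcal B$. At a center $v\in\mathcal B$, perform a sweep. Use (6) if a cut is returned, and keep the half-space $\sum_iv_i'\ge\sum_iv_i$ if $v$ is accepted. The output is a piecewise polynomial approximation of $\Phi^{a,v}$ for the best accepted $v$. The slopes $p_a$ serve as ordering probabilities.

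### 4.2 Performance of the scheme

An *operation* is a real arithmetic operation, a comparison, a square root, or the exponential of a matrix of order at most $2n$. Put $L=\log(n\kappa/(\delta\varepsilon))$.

***Proposition 5***

*There is an absolute constant $k_0$ such that, for every river and every $\delta\in(0,1]$, the scheme with $\eta=\varepsilon/(Cn)$ uses at most $C(nL)^{k_0}\varepsilon^{-1/2}$ operations. It returns a piecewise polynomial $P$ with $\delta\sup|P-\Phi|\le\varepsilon$. It also returns an $\varepsilon$-optimal randomized policy that depends only on the observed state and the regime at the last execution, if any.*

Under the assumptions of Proposition 4, no method with piecewise polynomial output satisfies such a bound with a smaller power of $1/\varepsilon$, because it could not write down its answer.

### 4.3 Sediment storage management

The application in [4] has $\delta=0.2$, $c=0.1$, and $d=0.05$, so Proposition 4 applies to those costs. A proof that one threshold is optimal there must use particular features of the identified river.

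The Meyer-Peter–Müller speed used in [4] tends continuously to zero at a critical discharge. A flow class just above that discharge makes $\kappa$ very large. By Proposition 5, neither such a class nor a small discount rate costs more than logarithmic factors.

## 5. Conclusions

For regime-wise constant speeds, we bounded the number of thresholds and the computational work by $\varepsilon^{-1/2}$, up to factors polynomial in $n$ and in logarithms. When $c>0$ and $\delta(c+d)<1$, we showed that this exponent is optimal for thresholds and for piecewise polynomial approximation.

These are worst-case results, and they do not exclude higher-order convergence on a fixed river. The powers of $n$ have not been optimized, and the scheme has not been implemented. Its rounding analysis, the treatment of non-exponential delays, and the number of thresholds for birth–death rivers remain to be studied.

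## Appendices

### Appendix A: Technical proofs

Let $\mathcal R_af=\mathbb E\int_0^\infty e^{-(\delta+a)t}f(\alpha_t,X_t)\,dt$ for the uncontrolled process. This operator is positive, has norm $1/(\delta+a)$, and preserves monotonicity in $x$.

If $f$ is uniformly continuous on $(0,1]$, then $\mathcal R_af$ is the unique solution of $(\delta+a-\mathcal A)u=f$. Indeed, the equation is algebraic at $x=0$. For $x>0$, eliminating the calm components leaves a linear initial value problem, and Dynkin's formula identifies its solution. The same formula gives the *comparison principle*: if $p\ge0$ and $(\delta+p-\mathcal A)u\le0$ on $[0,b]$, then $u\le0$ there. Here $u$ is piecewise continuous, with continuous and piecewise $C^1$ moving components.

In this appendix, $g$ is any convex function with $u^+\le g(u)\le u^++\eta$, where $\eta\le1$. This covers $u^+$ and (4). Put $\theta=\lambda/(\delta+\lambda)$.

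**(Proof of Proposition 1)**

Equations (1)–(2) are equivalent to

$$\Psi^v=\mathcal R_\mu\big[\chi_{\{x=0\}}+\mu(v+d+c(1-x))\big],\qquad\Phi^v=\mathcal R_\lambda\big[\chi_{\{x=0\}}+\lambda(\Phi^v-g(\Phi^v-\Psi^v))\big].\tag{7}$$

The slopes of $g$ lie in $[0,1]$. Hence $(y,z)\mapsto y-g(y-z)$ is non-decreasing in both variables and commutes with adding a common constant. The second equation is therefore a fixed-point equation for a $\theta$-contraction, both for fixed $v$ and after substituting $v=\Phi^v(1)$.

This proves existence and uniqueness, and shows that $\Phi^v$ and $\Psi^v$ are non-increasing in $x$. It also shows that $T$ is a monotone $\theta$-contraction. Denote its fixed point by $v_g$. Replacing $u^+$ by $g$ changes the contraction by at most $\theta\eta$, so

$$|\Phi^{v_g}-\Phi|\le\theta\eta/(1-\theta)=\lambda\eta/\delta.\tag{8}$$

For $g(u)=u^+$ and $v=\Phi(1)$, (7) is the Bellman equation of the decision problem at the observation times. That problem has two actions, bounded costs, and discount at most $\theta$ per stage. Standard discounted dynamic programming [18] identifies the value and the optimal policy.

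Finally, subtracting (1) from (2) gives

$$D=\mathcal R_\lambda\big[\lambda\min\{D,0\}+\mu(\Psi-v-d-c(1-x))\big].$$

When $c=0$, this contraction preserves non-increasing functions. □

Next consider $Sy'=(Q-k)y$, where $k$ is a positive diagonal matrix. Label the calm and moving blocks by $0$ and $+$. Elimination gives $y_0=Ey_+$ and $y_+'=Gy_+$, where

$$E=\big((k-Q)_{00}\big)^{-1}Q_{0+},\qquad G=S_+^{-1}\big((Q-k)_{++}+Q_{+0}E\big).$$

The matrix $E$ is substochastic, and $G$ has non-negative off-diagonal entries and negative row sums. Thus $y(t)=P(t)y(0)$ with a substochastic matrix $P(t)$, whose moving columns are formed by $e^{tG}$ and $Ee^{tG}$ and whose calm columns vanish. The same elimination shows that $Sy'\le(Q-k)y$ implies $y(t)\le P(t)y(0)$ for Lipschitz $y$.

***Lemma A1***

*For $m\ge1$ and $t>0$, $|P_{ij}^{(m)}(t)|\le(m-1)!\,(10n^2)^{m+1}t^{-m}$.*

*Proof.* By [12, 13], every eigenvalue $z$ of a non-negative matrix of order $n\ge3$ and spectral radius $r$ satisfies $\operatorname{Re}z+|\operatorname{Im}z|\tan(\pi/n)\le r$. For smaller orders the eigenvalues are real. Applying this to $G$ plus a large multiple of the identity, we find that the eigenvalues of $G$ satisfy $\operatorname{Re}z<0$ and $|\operatorname{Im}z|\le n|\operatorname{Re}z|$.

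The Laplace transform $F$ of $P_{ij}$ is rational and vanishes at infinity. It has at most $n$ poles $z_l$, counted with multiplicity, all in that cone. Also $|F(z)|\le1/\operatorname{Re}z$ for $\operatorname{Re}z>0$.

Fix $s>0$, and let $*$ denote reflection in the line $\operatorname{Re}z=s$. The function $F(z)\prod_l(z-z_l)/(z-z_l^*)$ is analytic to the left of this line. By the maximum principle its modulus there is at most $1/s$.

At $z=s(-1\pm9n^2\mathrm i)$, the distance to the cone is at least $4ns$. Moreover $|z-z_l^*|=|z^*-z_l|\le|z-z_l|+4s$. Hence

$$|F(z)|\le s^{-1}(1+1/n)^n\le e/s.$$

Invert the transform along these two rays. Since $|z|\le10n^2s$ on them,

$$|P_{ij}^{(m)}(t)|\le\frac e\pi(10n^2)^{m+1}\int_0^\infty s^{m-1}e^{-ts}\,ds.\qquad\square$$

***Lemma A2***

*Suppose that $0<b\le1$ and $v\le\Phi^v(b)+1$. Then every component of $\Phi^v$ and $\Psi^v$ has oscillation at most $C$ on $[0,b]$ and Lipschitz constant at most $Cn\kappa^2/b$ on $(0,b]$. The estimates (3) hold for these functions on $(0,b)$.*

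*Proof.* We omit the superscript $v$.

*Step 1: oscillation.* By (7), each $\Psi_i$ has oscillation at most $c+1/\mu$. Let $r_a=a(\delta+a-Q)^{-1}$, a substochastic matrix. The equations at $x=0$ and the inequality $g(u)\ge u$ give

$$\Phi(0)\le r_\lambda r_\mu v+C.$$

At $x=b$ the derivatives in the moving regimes are non-positive. Hence

$$(\delta+\mu-Q)\Psi(b)\ge\mu v,\qquad(\delta-Q)\Phi(b)\ge-\lambda D(b)^+-\lambda.$$

Put $y=\min\{\Phi(b),\Psi(b)\}$. In each regime, use the inequality for the function attaining the minimum. Together with the hypothesis, this gives $(\delta+\mu-Q)y\ge\mu v-\mu-\lambda$, so $y\ge r_\mu v-C$. We also have $(\delta+\lambda-Q)\Phi(b)\ge\lambda y-\lambda$. Therefore $\Phi(b)\ge r_\lambda r_\mu v-C$, and monotonicity gives the oscillation bound.

*Step 2: Lipschitz bound.* In a moving regime, the equations show that $S_i\Phi_i'$ and $S_i\Psi_i'$ have oscillation at most $Cn\kappa$ on $(0,b]$. The means of $\Phi_i'$ and $\Psi_i'$ there are at most $C/b$ in modulus. This proves the bound in moving regimes.

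In calm regimes, subtract the algebraic equations at two levels and consider a component with the largest increment in modulus. For $\Psi$, it is bounded by the larger of the moving increments and the increment of $cx$. For $\Phi$, it is bounded by the larger of the moving increments and the increments of $\Psi$.

*Step 3: the function $\Psi$.* The vector $z=\Psi'+c\mu/(\delta+\mu)$ solves $Sz'=(Q-\delta-\mu)z$. Thus $z'(x)=P'(x-y)z(y)$ for $0<y<x/2$. By monotonicity and Step 1, $\int_0^b|z_j|\le C$. Averaging over $y$ and applying Lemma A1 gives $|z_i'(x)|\le Cn^5/x^2$.

*Step 4: a linear inequality.* Fix $x_0\in(0,b)$ and $0<h\le\min\{x_0/4,b-x_0\}$. Write $\Delta f(x)=h^{-2}(f(x+h)-2f(x)+f(x-h))$. On $[x_0/2,x_0]$ we have $\Delta\Psi\le B:=Cn^5/x_0^2$.

Convexity gives $\Delta(g\circ D)\ge p\,\Delta D$, where $p\in[0,1]$ is a subgradient of $g$ at $D(x)$. Consequently

$$(\delta-\mathcal A)\Delta\Phi+\lambda p(\Delta\Phi-B)\le0.$$

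Put $w=(\Delta\Phi-B)^+$. Where $w_i>0$, this inequality gives $((\delta-\mathcal A)w)_i\le0$. Where $w_i=0$, the same conclusion follows from $w\ge0$, almost everywhere in a moving regime. With $P$ now corresponding to $k=\delta$, we get

$$w(x)\le P(t)w(x-t)\qquad(x_0/2\le x-t\le x\le x_0).\tag{9}$$

*Step 5: the weighted maximum.* Let $(i,x_*)$ maximize $(x-x_0/2)^2w_i(x)$ on $M\times[x_0/2,x_0]$. We may assume that the maximum is positive. Put $r=x_*-x_0/2$, $m=w_i(x_*)$, and $t_0=r/(32n)$. Maximality gives

$$w_j(x_*-t)\le\bar m:=m\big(1+1/(8n)\big)\qquad(j\in M,\ 0\le t\le t_0).$$

By (9), some $j$ satisfies $P_{ij}(t_0)\ge8/(9n)$. By Lemma A1, $P_{ij}(t)\ge1/(2n)$ on $[t_0-l,t_0]$, where $l=t_0/(600n^5)$. For these $t$, (9) yields

$$m\le\bar m-P_{ij}(t)\big(\bar m-w_j(x_*-t)\big),$$

and hence $w_j(x_*-t)\ge3m/4$.

Thus $\Delta\Phi_j\ge3m/4$ on an interval of length $l$. Let $y$ be its midpoint and $k=\lceil l/(2h)\rceil$. By Step 1,

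$$C\ge\Phi_j(y+kh)-2\Phi_j(y)+\Phi_j(y-kh)=h^2\sum_{|a|<k}(k-|a|)\Delta\Phi_j(y+ah)\ge\tfrac3{16}ml^2.$$

It follows that $mr^2\le Cn^{12}$, and so $x_0^2\Delta\Phi(x_0)\le Cn^{12}$. Letting $h\to0$ completes the proof. □

**(Proof of Proposition 2)**

Apply Lemma A2 with $g(u)=u^+$, $b=1$, and $v=\Phi(1)$. □

We say that $f$ *crosses* a strip $[y,y+\xi]$ on an interval if it takes both a value at most $y$ and a value at least $y+\xi$ there.

***Lemma A3***

*Under the hypothesis of Lemma A2, $D_i^v$ crosses a given strip of height $\xi\le1$ on at most $Cn^6\xi^{-1/2}\log(n\kappa/\xi)$ non-overlapping subintervals of $(0,b]$.*

*Proof.* If there are $k$ such intervals, there are $k+1$ increasing points at which the values are alternately high and low. By the Lipschitz bound, the second point is at least $\xi b/(Cn\kappa^2)$.

For consecutive high, low, and high points $x_1<x_2<x_3$, the bound $x^2(D_i^v)''\le Cn^{12}$ gives $\xi\le Cn^{12}(x_3-x_1)^2/x_1^2$. Hence $x_3/x_1\ge1+\sqrt\xi/(Cn^6)$. Multiplying these ratios gives the bound. □

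**(Proof of Proposition 3)**

Let $\xi=\min\{1/2,\varepsilon/\lambda\}$. In each regime, use the optimal decision at $x=0$, and start on $(0,1]$ with the decision given by the sign of $D_i(0+)$. As $x$ increases, switch to ordering when $D_i$ reaches $\xi$, and to not ordering when it reaches $-\xi$.

Between successive switches, $D_i$ crosses $[-\xi,\xi]$, so Lemma A3 bounds the number of thresholds. A wrong decision is made only where $|D|\le\xi$. The one-stage operator of this policy therefore exceeds the Bellman operator at $\Phi$ by at most $\theta\xi$. As in (8), $\phi-\Phi\le\lambda\xi/\delta\le\varepsilon/\delta$. □

### Appendix B: Rivers with many thresholds

Here $c>0$, $\delta(c+d)<1$, and constants may also depend on $\delta$. We first show that a river can reproduce a simple kind of circuit. We then build a circuit that multiplies frequencies.

Constants $\rho\in(0,1)$ and $C_0\ge1$ will be fixed in Lemma B1. Let $R\ge2$ be an integer and $N(u)=\min\{u,\rho u\}$. A *circuit* is a list of functions $y_1,\dots,y_G$ on $\mathbb R$, called *gates*. Gate $k$ has an input

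$$u_k=a_k+\sum_{j<k}a_{kj}y_j,\qquad a_{kj}\ge0,\quad a_k\in\operatorname{span}\{1,\cos x,\sin x\},$$

and is of one of two types.

- A *rectifier* is $y_k=N(u_k)$. In this case put $Z_k=0$.
- A *filter* is $y_k(x)=\mathbb E\,u_k(x-Z_k)$, where $Z_k$ is a sum of $R$ independent exponential variables of rate $r_k\ge2R$.

Let $|a_k|$ be the sum of the moduli of the three coefficients of $a_k$. The *weight* and *lag* of the gate are

$$W_k=C_0\Big(1+|a_k|+\sum_ja_{kj}W_j\Big),\qquad t_k=\mathbb EZ_k+\max_{j:\,a_{kj}>0}t_j,$$

with $\max\emptyset=0$. By induction, $|u_k|,|y_k|\le W_k$.

***Lemma B1***

*There are $\rho$, $C_0$, and $h\in(0,1/5]$, independent of $R$, with the following property. For every circuit with all lags at most $h/32$, there is an irreducible river with $n\le(G+1)R+1$ and $\kappa\le C(ne^R+\max_kr_k)$. Each gate $k$ has a regime $k$ and a polynomial $\psi_k$ of degree at most $R$ such that*

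$$|\Psi_k-\psi_k|+|\Phi_k-\psi_k-y_k/W_k|\le CGe^{-hR/16}\quad\text{on }[h/8,h/4].\tag{10}$$

*The regime of a rectifier is calm and has exit rate at most $C$.*

*Proof.* *Step 1: a flood that makes the manager indifferent.* Begin with an absorbing calm regime $\circ$, and put $\beta=\mu/(\delta+\mu)$. Its solution is

$$\Psi_\circ=\beta(d+c(1-x))+\frac{\chi_{\{x=0\}}}{\delta+\mu},\qquad\Phi_\circ=K\chi_{\{x=0\}},\qquad K=\frac{1+\lambda\Psi_\circ(0)}{\delta+\lambda}.$$

Here $\delta(c+d)<1$ ensures that $\Psi_\circ(0)<K$. Thus $K_1:=K-1/(\delta+\mu)>\beta(c+d)$.

On polynomials of degree at most $R$, use the norm $\|f\|=\max_k2^{-k}|f^{(k)}(0)|$. Then $|f(x)|\le\|f\|e^{2|x|}$, and differentiation $\partial$ has norm at most 2. Let $I$ be integration from 0 with the term of degree $R+1$ dropped. It has norm at most $1/2$, and the dropped term is at most $C\|f\|e^{-R}$ on $[0,1]$. Define

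$$\Psi[f]=\frac f{\delta+\mu}+\beta\big(d+c-cI(1-f)\big),\qquad D[f]=Kf-\Psi[f].$$

Suppose that a loss $Z$ with $\mathbb P(Z\ge x)=f(x)$ occurs just before entering $\circ$. The expected values of $\Phi_\circ$ and $\Psi_\circ$ are then $Kf$ and $\Psi[f]$, apart from the dropped term.

The linear part $K_1-\beta cI$ of $D[\cdot]$ has an inverse of norm at most $2/K_1$. The solution $f_*$ of $D[f_*]=0$ satisfies

$$f_*(0)=\frac{\beta(c+d)}{K_1}\in(0,1),\qquad f_*^{(k)}(0)=-(1-f_*(0))\Big(\frac{\beta c}{K_1}\Big)^k\quad(1\le k\le R).$$

Thus $\|f_*\|\le1$, and $f_*'(0)<0$ because $c>0$.

*Step 2: realizing nearby floods.* Put $b=R/h$ and $\pi_l=((1+\partial/b)^lf)(0)$. For $l\le R$,

$$|\pi_l-f(0)|+|b(\pi_{l+1}-\pi_l)-f'(0)|\le3(e^{2h}-1)\|f\|.$$

We can therefore fix small $h$ and $\vartheta\in(0,1]$ such that $\|f-f_*\|\le\vartheta$ implies $1\ge\pi_0\ge\dots\ge\pi_{R-1}\ge0$.

Let $Y\in\{0,\dots,R\}$ satisfy $\mathbb P(Y>l)=\pi_l$ for $l<R$. Let $Z$ be a sum of $Y$ independent exponential variables of rate $b$. For $x>0$,

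$$\mathbb P(Z\ge x)=\sum_{l<R}\pi_le^{-bx}\frac{(bx)^l}{l!}.$$

The sum over all $l\ge0$ is $(e^{x\partial}f)(0)=f(x)$. For $x\le h/4$, the omitted tail is at most $\|f\|2^{-R}e^{(b+4)x}\le Ce^{-R/3}$.

A *fast regime of rate $r$* has exit rate $\Lambda=ne^R$ and speed $\Lambda/r$. One visit removes an exponential amount $Z'$ of rate $r$. Let a bar denote the average over the next regime. Since $0\le\Phi,\Psi\le C$, integrating the equations in a fast regime gives

$$(\Phi_i,\Psi_i)(x)=\mathbb E\,(\bar\Phi,\bar\Psi)\big((x-Z')^+\big)+O(1/\Lambda).\tag{11}$$

Include in the river a single chain of $R$ fast regimes of rate $b$, ending in $\circ$. *Entering the source $f$* means entering this chain $Y$ steps before $\circ$.

*Step 3: the gates.* A rectifier is a calm regime with a large constant exit rate $\nu$. Put

$$\gamma=\frac\nu{\delta+\nu},\qquad\xi=\frac\mu{\delta+\mu+\nu},\qquad\rho=\frac{\delta+\nu}{\delta+\nu+\lambda}.$$

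For $x>0$ its equations are

$$\begin{aligned}\Psi_k&=(1-\xi)\gamma\bar\Psi+\xi\big(\Phi_k(1)+d+c(1-x)\big),\\ \Phi_k&=\min\{\gamma\bar\Phi,\ \rho\gamma\bar\Phi+(1-\rho)\Psi_k\}=\Psi_k+N(\gamma\bar\Phi-\Psi_k).\end{aligned}\tag{12}$$

A filter is a chain of $R$ fast regimes of rate $r_k$, whose first member is regime $k$. For filters, read $\gamma=1$ and $\xi=0$ below.

On leaving gate $k$, the river enters gate $j$ with probability $p_j=a_{kj}W_j/(\gamma W_k)$. For $\nu\ge\delta$ we have $p:=\sum_jp_j\le2/C_0$. With probability $1-p$ it enters a source $f$. Writing $\bar\psi=\sum_jp_j\psi_j+(1-p)\Psi[f]$, we choose $f$ so that

$$\gamma(1-p)D[f]+\xi\big(\gamma\bar\psi-d-c(1-x)\big)=\tilde a_k/W_k,\tag{13}$$

where $\tilde a_k$ is the Taylor polynomial of $a_k$ of degree $R$. We then set

$$\psi_k=\begin{cases}(1-\xi)\gamma\bar\psi+\xi(d+c(1-x))&\text{for a rectifier,}\\ \mathbb E\,\bar\psi(\cdot-Z_k)=(1+\partial/r_k)^{-R}\bar\psi&\text{for a filter.}\end{cases}$$

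To see that this is possible, let $B$ bound $\|d+c(1-x)\|$ and all $\|\Psi[f]\|$ with $\|f\|\le2$. Take $C_0\ge8$, and assume inductively that $\|\psi_j\|\le4B$. On the ball $\|f-f_*\|\le\vartheta$ we then have $\|\bar\psi\|\le2B$.

Equation (13) has the form $D[f]=H(f)$, where $H$ has norm at most $C(\xi+1/C_0)$ and Lipschitz constant at most $C\xi$ on that ball. For sufficiently large constants $\nu$ and $C_0$, the contraction principle gives a solution in the ball. A filter has norm at most $e^{4R/r_k}\le2$, by the lag bound. Thus $\|\psi_k\|\le4B$ for both types of gate, and the induction continues.

*Step 4: errors.* Since $r_k\ge2R$, we have $\mathbb Ee^{RZ_k}\le e^{2R\,\mathbb EZ_k}$. The total loss $Z_{\rm tot}$ from gate $k$ until absorption therefore satisfies

$$\mathbb Ee^{RZ_{\rm tot}}\le e^{2Rt_k}(1-h)^{-R}\le e^{R/2}.$$

The policy that never orders shows that $0\le\Phi_k(1)\le e^{-R/2}/\delta$.

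For $x\le h/4$, including negative $x$, put

$$E_k(x)=\max\big\{|\Psi_k(x^+)-\psi_k(x)|,\ |\Phi_k(x^+)-\psi_k(x)-y_k(x)/W_k|\big\}.$$

We claim that, for a sufficiently large constant $C_1$,

$$E_k(x)\le C_1\big(ke^{-R/3}+e^{R(2t_k-x)}\big).\tag{14}$$

Let $0<x\le h/4$. By Steps 1–2 and (11), the pair $(\bar\Psi,\bar\Phi)$ at the exit of gate $k$ differs from

$$\Big(\bar\psi,\ \ \bar\psi+\sum_jp_jy_j/W_j+(1-p)D[f]\Big)\tag{15}$$

by at most $\max_{j:\,a_{kj}>0}E_j(x)+Ce^{-R/3}$.

For a rectifier, substitute (15) and $\Phi_k(1)=0$ in (12). By (13), the result is $(\psi_k,\psi_k+N(u_k)/W_k)$, up to a Taylor remainder $O(e^{-R})$. The map (12) is non-expansive in the maximum norm, so (14) follows from the induction hypothesis.

For a filter, (15) equals $(\bar\psi,\bar\psi+u_k/W_k)$ up to the same remainder. At an argument $x\le0$, this last pair differs from $(\bar\Psi,\bar\Phi)(0)$ by at most $Ce^{2|x|}\le C_1e^{-Rx}$. Now apply (11) along the chain. Averaging over $Z_k$ multiplies the exponential error term by at most $e^{2R\,\mathbb EZ_k}$, which gives (14).

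For $x\le0$, (14) follows directly from $E_k(x)\le Ce^{2|x|}$. This completes the induction, and (10) follows.

Finally, add $e^{-R}/n$ to every switching rate to make the river irreducible. The old solution leaves a residual $O(e^{-R})$ in the new equations. By the contraction (7), the solution changes by $O(e^{-R})$. □

***Lemma B2***

*Let $q\ge2$ be even and $\omega\ge1$. Suppose that four gates of weight at most $W$ approximate $\pm\cos\omega x$ and $\pm\sin\omega x$ uniformly within $E$. Adding at most $CRq$ gates gives such approximations at frequency $q\omega$, with error at most $Cq^2(E+2^{-R})$ and weight at most $Cq^2W$. The largest lag increases by at most $1/(q\omega)$. The constant $C$ is independent of $q,\omega,R$.*

*Proof.* The function

$$\varphi(t)=N(\cos t)=\tfrac{1+\rho}2\cos t-\tfrac{1-\rho}2|\cos t|$$

has real, absolutely summable Fourier coefficients, and $|\hat\varphi_q|=(1-\rho)/(\pi(q^2-1))$.

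Let $H=(2R+1)q$ and $s_l=2\pi l/H$. Each $\cos(\omega x-s_l)$ is a non-negative combination of the four given sinusoids, with coefficient sum at most 2. Hence $H$ rectifiers of weight at most $CW$ approximate the functions $\varphi(\omega x-s_l)$ within $2E$.

For any phase $\tau$, orthogonality gives

$$\frac1H\sum_{l=0}^{H-1}\big(1+\cos(qs_l-\tau)\big)\varphi(t-s_l)=\hat\varphi_0+\hat\varphi_q\cos(qt-\tau)+\sum_{|k|\ge2Rq}b_ke^{\mathrm ikt},$$

where $|b_k|\le|\hat\varphi_k|$. All weights on the left are non-negative.

Put $t=\omega x$, subtract $\hat\varphi_0$, and apply a filter of rate $Rq\omega$. It multiplies the $k$th harmonic by $(1+\mathrm ik/(Rq))^{-R}$. The modulus of this factor is at least $1/2$ for $|k|=q$ and at most $2^{-R}$ for $|k|\ge2Rq$.

Scaling the input by a positive factor at most $Cq^2$ makes the surviving amplitude equal to 1. Four choices of $\tau$ give the four required phases. □

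**(Proof of Proposition 4)**

Take an even $q\ge64/h$. Apply Lemma B2 successively $m$ times, starting with the terms $\pm\cos x$ and $\pm\sin x$ that are allowed in every input. Pass the final approximation of $\cos q^mx$ through one more rectifier, called gate $k$.

All lags are at most $2/q\le h/32$, and $G\le CmRq$. For a constant $C_2$ independent of $q$,

$$W_k\le(C_2q^2)^m,\qquad|y_k-N(\cos q^mx)|\le m(C_2q^2)^m2^{-R}.$$

Take $R=A_1m$, with an integer $A_1$ sufficiently large in terms of $q$. By Lemma B1, both $W_kD_k$ and $W_k(\Phi_k-\psi_k)$ are within $\rho/4$ of $N(\cos q^mx)$ on $[h/8,h/4]$. Thus $D_k$ and $\Phi_k-\psi_k$ alternate in sign at $q^m/C$ or more points, with modulus at least $\rho/(2W_k)$. For fixed $q$, the river has $n=O(m^2)$ and $\log\kappa=O(m)$.

A stationary policy with fewer than $q^m/C-1$ thresholds in regime $k$ decides wrongly at one of these points. Start there. The regime is calm and has exit rate at most $C$, so the discounted probability of an observation at this same state is at least $\lambda/(\delta+\lambda+C)$. Therefore $\phi-\Phi\ge1/(CW_k)$ at that state.

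If $|P_k-\Phi_k|<\rho/(2W_k)$, then $P_k-\psi_k$ alternates at the same points. A piece of degree $l$ contains at most $\max\{l,R\}+1$ of them. Hence $P$ has at least $q^m/(CR)$ coefficients.

Now fix $q$ so large that $\log q/\log(C_2q^2)>(1-\sigma)/2$. Let $m$ be the largest integer with $(C_2q^2)^{-m}>C_3\varepsilon$, where $C_3$ is a sufficiently large constant. Then $m=O(\log(1/\varepsilon))$, and $q^m$ is at least a constant times $\varepsilon^{-(1-\sigma)/2}$. Both assertions follow for small $\varepsilon$. □

### Appendix C: Analysis of the numerical scheme

**(Proof of Proposition 5)**

Here $g$ is given by (4). Equation (7) gives $|D^v|\le C\delta^{-2}$ for $v\in\mathcal B$, so $J\le CL$. "Polynomially many" means at most $C$ times an absolute power of $nL$.

*Step 1: the linearization error.* If $|u|\le U$ and $|[u]-a|\le\zeta$, then

$$0\le g(u)-\ell_a(u)\le\frac\zeta{20}\Big(p_a+\frac\delta\lambda\Big).\tag{16}$$

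For $u>\eta$, we have $\ell_a(u)=u=g(u)$. For $u<-J\eta$, the difference is at most $e^{-J}(1+U)$. In the remaining case it equals $\eta p_a(e^t-1-t)$ with $|t|\le1/50$, which is at most $p_a\zeta/25$.

The error $e=\Phi^{a,v}-\Phi^v$ satisfies

$$(\delta+\lambda p_a-\mathcal A)e=\lambda\big(g(D^v)-\ell_a(D^v)\big).$$

By comparison, $e\ge0$ for all $a$ and $v$. By (16), $e\le\zeta/20$ on every initial interval on which $|[D^v]-a|\le\zeta$.

This condition holds throughout a sweep. Inductively, each step begins with $|[D^v]-a|\le\zeta/20$, so its monitor begins at a value at most $\zeta/10$. While the condition holds, the step rule improves it to $|[D^v]-a|\le\zeta/2+\zeta/20$. Since $D^v$ is continuous on $(0,1]$, the condition cannot fail. Hence

$$0\le\Phi^{a,v}-\Phi^v\le\zeta/20\tag{17}$$

on the whole swept interval.

*Step 2: the number of steps.* During every step not ending at 1, some $[D_i^v]$ changes by at least $\zeta/3-\zeta/10>\zeta/5$. It therefore crosses one of the $O(J)$ strips of height $\zeta/10$ that partition $[-J\eta,\eta]$.

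Let $b$ be the last endpoint at which no cut is returned. If there is none, the sweep has one step. Otherwise $v\le\Phi^v(b)+1$ by (17), and Lemma A3 applies on $(0,b]$. Summing over regimes and strips bounds the number of steps by $Cn^7L^2\eta^{-1/2}$.

*Step 3: the work per step.* The vector $\Phi^v(0)$ is the greatest solution of the convex inequalities

$$(\delta-Q)u+\lambda g(u-\Psi^v(0))\le1.$$

This set contains a unit cube whose coordinates are negative and of size $e^{O(L)}$. Maximizing $\sum_iu_i$ by the ellipsoid method gives $\Phi^v(0)$ to the required accuracy in polynomially many operations. The calm components of $\Phi^v(0+)$ solve a system of the same type, with the moving components given.

On one step, $(\Psi^v,\Phi^{a,v})$ solves a system of the type in Lemma A1, with $2n$ states and affine forcing. At $x_k+t$ it is an affine function plus $P(t)z$. The affine coefficients, the vector $z$, and the first derivative of the solution have size $e^{O(L)}$.

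The solution is therefore constant to within $\zeta/200$ on an initial interval of length $e^{-O(L)}$. By Lemma A1, Taylor polynomials of degree $O(L)$ give the same accuracy up to $x=1$, on $O(n^2L)$ further intervals whose lengths are $t/(80n^2)$. Sturm sequences and bisection locate, within $e^{-O(L)}$, the first point where the approximate monitor reaches $5\zeta/12$, if there is one. This gives an admissible $x_{k+1}$ in polynomially many operations. The affine dependence on $v$ is propagated at the same time.

*Step 4: the outer search.* Every $v'\le T(v')$ satisfies every cut, because

$$v_i'\le\Phi_i^{v'}(1)\le\Phi_i^{v'}(b)\le\Phi_i^{a,v'}(b).$$

This applies to $v_g$, which lies in $\mathcal B$ since $-\lambda/\delta\le v_g\le1/\delta$. It also applies to the cube $[-s-1,-s]^n$, on which $T\ge-\lambda/\delta-\theta(s+1)\ge-s$. In the other direction, an accepted $v$ satisfies $v\le T(v)+\eta$ by (17). Hence $v\le v_g+E$, where $E=\eta/(1-\theta)\le C\eta/\delta$.

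Run $Cn^2L$ iterations, and let $\mathcal P$ be $\mathcal B$ intersected with all returned cuts. Their right-hand sides are non-decreasing in $v'$, so $\mathcal P$ has a greatest element $\bar v\ge v_g$.

Shrinking the cube towards $\bar v$ shows that the set $\{v\in\mathcal P:\sum_iv_i\ge\sum_i\bar v_i-\eta\}$ has volume at least $e^{-CnL}$. Each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$ [16]. Some point of this set has therefore been removed, and only a half-space from an accepted center can have removed it. Thus the best accepted point $v^\circ$ satisfies $\sum_iv_i^\circ\ge\sum_i\bar v_i-\eta$.

Together with $v^\circ\le v_g+E$ and $\bar v\ge v_g$, this gives

$$\max_i|v_i^\circ-v_{g,i}|+\max_i|\bar v_i-v_{g,i}|\le Cn\eta/\delta.\tag{18}$$

Let $a^\circ$ be produced by the sweep at $v^\circ$. Let $P$ be the piecewise polynomial approximation of $\Phi^{a^\circ,v^\circ}$ from Step 3. By (8), (17), and (18), $\delta|P-\Phi|\le Cn\eta$.

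*Step 5: the policy.* A second ellipsoid run, on the explicit polytope $\mathcal P$, gives $\hat v\in\mathcal P$ with $\sum_i\hat v_i\ge\sum_i\bar v_i-\eta$. For each $i$, either some cut for regime $i$ or the bound $v_i\le1/\delta$ has slack at most $\eta$ at $\hat v$. Otherwise $\hat v_i$ could be increased by more than $\eta$ within $\mathcal P$. Select one such constraint for each $i$.

Until the first execution, order at $(j,x)$ with probability $p_{a_j^\circ(x)}$. After an execution in regime $i$, use the selected constraint. If it is the bound $1/\delta$, never order again. If it is a cut with data $(a,b)$, order at $(j,x)$ with probability $p_{a_j(x')}$, where $x'=(x-1+b)^+$.

The level $x'$ is that of a storage started from $b$. Since $x'\le x$, its running and refill costs dominate the actual ones. Let $\tau$ be the time until the next execution. Dynkin's formula for (1) and (5), together with $q_a\le\eta$, gives

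$$\mathbb E\big[\text{discounted cost of the cycle}+e^{-\delta\tau}\hat v_{\alpha_\tau}\big]\le\hat v_i+\eta+\lambda\eta\,\mathbb E\int_0^\tau e^{-\delta t}\,dt.$$

This also holds when no further order is placed. For the initial cycle, replace $\hat v_i+\eta$ by $\Phi_i^{a^\circ,\hat v}(x)$.

Sum over the cycles, using $\sum_{k\ge1}\mathbb Ee^{-\delta T_k}\le\lambda/\delta$. Since $\Phi^{a,v}$ is 1-Lipschitz in $v$ for the maximum norm, (18) gives

$$\phi\le\Phi^{a^\circ,\hat v}+2\lambda\eta/\delta\le\Phi+Cn\eta/\delta.$$

Taking $\eta=\varepsilon/(Cn)$ proves both accuracy claims. Steps 2–4 give the operation count. □

## References

[1] Wang, H. (2001). Some control problems with random intervention times. Advances in Applied Probability, 33, 404–422.

[2] Øksendal, B., & Sulem, A. (2008). Optimal stochastic impulse control with delayed reaction. Applied Mathematics and Optimization, 58, 243–255.

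[3] Bruder, B., & Pham, H. (2009). Impulse control problem on finite horizon with execution delay. Stochastic Processes and their Applications, 119, 1436–1469.

[4] Yoshioka, H., & Yaegashi, Y. (2020). Stochastic impulse control of non-smooth dynamics with partial observation and execution delay: application to an environmental restoration problem. arXiv:2006.16034.

[5] Yoshioka, H. (2020). River environmental restoration based on random observations of a non-smooth stochastic dynamical system. arXiv:2005.04817.

[6] Yoshioka, H., Tsujimura, M., Hamagami, K., Yaegashi, Y., & Yoshioka, Y. (2020). HJB and Fokker-Planck equations for river environmental management based on stochastic impulse control with discrete and random observation. arXiv:2009.00184.

[7] Yoshioka, H., Tsujimura, M., & Yaegashi, Y. (2020). Analytical and numerical solutions to ergodic control problems arising in environmental management. arXiv:2012.14087.

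[8] Miller, B. L. (1968). Finite state continuous time Markov decision processes with a finite planning horizon. SIAM Journal on Control, 6, 266–280.

[9] Buchholz, P., & Schulz, I. (2011). Numerical analysis of continuous time Markov decision processes over finite horizons. Computers & Operations Research, 38, 651–659.

[10] Majumdar, R., Salamati, M., & Soudjani, S. (2020). On decidability of time-bounded reachability in CTMDPs. ICALP 2020. arXiv:2006.05498.

[11] Fearnley, J., Rabe, M., Schewe, S., & Zhang, L. (2010). Efficient approximation of optimal control for continuous-time Markov games. arXiv:1011.0397.

[12] Dmitriev, N., & Dynkin, E. (1946). On characteristic roots of stochastic matrices. Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya, 10, 167–184.

[13] Kellogg, R. B., & Stephens, A. B. (1978). Complex eigenvalues of a non-negative matrix with a specified graph. Linear Algebra and its Applications, 20, 179–187.

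[14] Telgarsky, M. (2016). Benefits of depth in neural networks. Conference on Learning Theory, 1517–1539.

[15] Reisinger, C., & Zhang, Y. (2021). Regularity and stability of feedback relaxed controls. SIAM Journal on Control and Optimization, 59, 3118–3151.

[16] Grötschel, M., Lovász, L., & Schrijver, A. (1988). Geometric Algorithms and Combinatorial Optimization. Springer, Berlin.

[17] Karmarkar, N., & Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. 23rd Annual Symposium on Foundations of Computer Science, 312–320.

[18] Bertsekas, D. P., & Shreve, S. E. (1978). Stochastic Optimal Control: The Discrete-Time Case. Academic Press, New York.
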